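# A sharp budget threshold for risk averse influence maximization in independent cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many seeds an efficient algorithm needs to match the best value-at-risk or conditional value-at-risk of $k$ seeds in the independent cascade model. Fix a confidence level $1-\delta$, and let the algorithm use tail probability $(1+\varepsilon)\delta$ for a fixed $\varepsilon\in(0,1)$. On every directed graph, $(1+o(1))\,k\ln\ln(1/\delta)$ seeds suffice to obtain a $1-\varepsilon$ fraction of the optimum in randomized polynomial time, where $o(1)$ refers to $\delta\to0$. With $k\ln\ln(1/\delta)$ seeds, even an $n^{-1/50}$ fraction is unattainable on $n$-vertex directed graphs unless $\mathrm{NP}=\mathrm{RP}$.

**Keywords:** submodular function, influence maximization, conditional value-at-risk, correlation inequality, bicriteria approximation

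## 1. Introduction

A function $f$ on the subsets of a finite set $V$ is *monotone submodular* if the gain $f(X+y)-f(X)$ is nonnegative and does not increase as $X$ grows. Here $X+y=X\cup\{y\}$. Taking expectations preserves this property, so a random utility of this kind can be maximized in expectation within a factor $1-1/e$ under a cardinality constraint [2].

A central example is the *independent cascade model* [3]. Each arc of a directed graph $G=(V,E)$ with $n$ vertices is *live* independently, with its own given probability. Let $R(X)$ be the set of vertices reachable from a seed set $X$ along live arcs. The utility is
$$f(X)=|R(X)|.$$
Undirected graphs are included, because replacing each edge by two independent arcs preserves the law of each $R(X)$.

Motivated by this model, Maehara [1] asked for a set that performs well with high confidence $\alpha$. He measured performance by value-at-risk (VaR) and conditional value-at-risk (CVaR). For general stochastic submodular utilities and $\alpha>1-1/e$, he proved that CVaR has no multiplicative approximation under a standard complexity assumption.

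His hard instances consist of mutually exclusive scenarios, whereas a cascade is driven by independent arcs. This paper asks what confidence costs in a cascade. By what factor $r$ must the budget grow before an efficiently computed set of $rk$ seeds does as well as the best $k$ seeds? Throughout,
$$\delta=1-\alpha,\qquad L=\ln(1/\delta).$$

**Example 1.1.** Suppose that some $k$ seeds cover all of $M$ customers. With $rk$ seeds, the greedy algorithm misses at most an $e^{-r}$ fraction, which is essentially the best efficient guarantee.

If success requires covering one uniformly random customer, the failure probability is the missed fraction. Reducing it to $\delta$ takes $r\approx L$.

Suppose instead that each covered customer independently triggers success with probability $L/M$. Full coverage fails with probability about $\delta$. Missing an $e^{-r}$ fraction multiplies this by about $\exp(Le^{-r})$, so $r\approx\ln L$ is enough.

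We prove that the second situation is, to leading order, the worst case among all networks.

### Contributions

- We show that a seed set in a cascade tolerates the random loss of its members at a rate of order $1/L$, after a small total reinforcement (Section 2).
- For $\delta\le1/e$, we compute a single seed set that attains a $1-\varepsilon$ fraction of the optimal VaR, or CVaR, with the tail probability relaxed to $(1+\varepsilon)\delta$. It has $(1+o(1))k\ln L+O_\varepsilon(L)$ seeds, and the time is polynomial in the input size, $1/\delta$ and $1/\varepsilon$. For fixed $\alpha$, the term $O_\varepsilon(L)$ can be omitted (Section 3).
- For fixed $\delta<1/e$, we show that $k\ln L$ seeds do not permit an $n^{-1/50}$-approximation on directed graphs unless $\mathrm{NP}=\mathrm{RP}$, even at tail probability $2\delta$. General utilities need the exponentially larger factor $L-O(1)$ (Section 4).

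## 2. Value-at-risk and lower tails of cascades

Write $u_+=\max\{u,0\}$. As in [1], the risk measures are
$$\mathrm{VaR}_\alpha(X)=\max\{t:\mathbf P\{f(X)<t\}\le\delta\},\qquad
\mathrm{CVaR}_\alpha(X)=\max_t\Big\{t-\frac{\mathbf E(t-f(X))_+}{\delta}\Big\}.\tag{1}$$
The second maximum is attained at $t=\mathrm{VaR}_\alpha(X)$ [4]. In particular, $\mathrm{CVaR}_\alpha\le\mathrm{VaR}_\alpha$.

We need two classical inequalities.

**Theorem 2.1** (Harris [5]; Ahlswede and Daykin [6]). *Let $\Gamma$ be a random subset of a finite set, with elements included independently.*

(a) *If $a,b$ are nonincreasing set functions, then $\mathbf Ea(\Gamma)\,\mathbf Eb(\Gamma)\le\mathbf E[a(\Gamma)b(\Gamma)]$.*

(b) *If nonnegative set functions satisfy $a(S)b(T)\le c(S\cup T)d(S\cap T)$ for all $S,T$, then $\mathbf Ea(\Gamma)\,\mathbf Eb(\Gamma)\le\mathbf Ec(\Gamma)\,\mathbf Ed(\Gamma)$.*

The proof of the next lemma adapts an induction of van den Berg and Kahn [7]; see also [8].

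**Lemma 2.2.** *Let $a,b:2^V\to[0,\infty)$ be nonincreasing, with $a(A)b(B)\le a(A\cup B)b(A\cap B)$ for all $A,B$. Then, for all $X,Y\subseteq V$,*
$$\mathbf Ea(R(X))\;\mathbf Eb(R(Y))\le\mathbf Ea(R(X\cup Y))\;\mathbf Eb(R(X\cap Y)).$$

*Proof.* We use induction on $|V|$. Let $I=X\cap Y$.

Suppose that $I=\emptyset$, which includes the case $V=\emptyset$. Both $a(R(X))$ and $b(R(Y))$ are nonincreasing in the set of live arcs. By Theorem 2.1(a) and the hypothesis, the left side is at most
$$\mathbf E\big[a(R(X)\cup R(Y))\,b(R(X)\cap R(Y))\big]\le\mathbf Ea(R(X\cup Y))\;b(\emptyset),$$
as required.

Suppose that $I\neq\emptyset$. Let $R'$ denote reachability in $G-I$, and let $\Gamma$ be the set of vertices outside $I$ that receive a live arc from $I$. The elements of $\Gamma$ are included independently, and $\Gamma$ is independent of $R'$. For $U\supseteq I$,
$$R(U)=I\cup R'((U\setminus I)\cup\Gamma).\tag{2}$$

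The functions $a(I\cup\cdot)$ and $b(I\cup\cdot)$ satisfy the hypothesis on $V\setminus I$. Define $\bar a(S)=\mathbf Ea(I\cup R'(S))$ and $\bar b(S)=\mathbf Eb(I\cup R'(S))$. Put $X'=X\setminus I$ and $Y'=Y\setminus I$. For $S,T\subseteq V\setminus I$, induction and the monotonicity of $\bar b$ give
$$\bar a(X'\cup S)\,\bar b(Y'\cup T)\le\bar a(X'\cup Y'\cup S\cup T)\,\bar b(S\cap T).$$
Theorem 2.1(b) now yields
$$\mathbf E\bar a(X'\cup\Gamma)\;\mathbf E\bar b(Y'\cup\Gamma)\le\mathbf E\bar a(X'\cup Y'\cup\Gamma)\;\mathbf E\bar b(\Gamma).$$
By (2), this is the claim. ∎

Call $x\in\mathbb R^V$ *admissible* if each coordinate is either $0$ or at least $1$, and write $|x|=\sum_yx_y$. For $\ell>0$, let $S_\ell(x)$ contain each $y$ with probability $1-e^{-\ell x_y}$, independently of everything else.

The next proposition says that the lower tail of any seed set survives such a random thinning. Deleting a few seeds multiplies the failure probability by a controlled factor.

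**Proposition 2.3.** *Let $\delta\le1/e$, $0<\eta\le1/2$ and $t>0$, and put*
$$g(X)=\min\{f(X)/t,1\},\qquad\Lambda=\frac1\eta\ln\frac1{\eta\delta},\qquad\ell=\ln\frac\Lambda\eta.\tag{3}$$
*Let $\tau$ be a real random variable independent of the cascade. For every $Y\subseteq V$ there is an admissible $x$ with $|x|\le|Y|+\Lambda/\ell$ such that*
$$\mathbf P\{g(S_\ell(x))<\tau-\eta\}\le e^\eta\big(\mathbf P\{g(Y)<\tau\}+\eta\delta\big).$$

*Proof.* The function $\varphi(A)=\min\{|A|/t,1\}$ is monotone submodular. Hence every nondecreasing $\Lambda$-Lipschitz function $\psi$ satisfies
$$\psi(\varphi(A\cup B))-\psi(\varphi(A))\le\Lambda\big(\varphi(A\cup B)-\varphi(A)\big)\le\Lambda\big(\varphi(B)-\varphi(A\cap B)\big).$$
So Lemma 2.2 applies to $a=e^{-\psi\circ\varphi}$ and $b=e^{-\Lambda\varphi}$. With $\Psi(X)=\mathbf Ee^{-\psi(g(X))}$ and $Z(X)=\mathbf Ee^{-\Lambda g(X)}$, it gives
$$\Psi(X)Z(X')\le\Psi(X\cup X')Z(X\cap X').\tag{4}$$

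Taking $\psi(u)=\Lambda u$ shows that $H=-\ln Z$ is submodular. It is also monotone, with $H(\emptyset)=0$ and $H\le\Lambda$. Order $Y$ arbitrarily, and let $h_y\ge0$ be the gain in $H$ when $y$ is added to its predecessors. Then $\sum_{y\in Y}h_y=H(Y)\le\Lambda$. Submodularity gives $H(X)\ge\sum_{y\in X}h_y$ for $X\subseteq Y$. Thus (4), with $X'=Y$ and general $\psi$, implies
$$\Psi(X)\le\Psi(Y)\,e^{H(Y)-H(X)}\le\Psi(Y)\prod_{y\in Y\setminus X}e^{h_y}\qquad(X\subseteq Y).$$

Set $x_y=1+h_y/\ell$ on $Y$, and $x_y=0$ elsewhere. This vector is admissible, has the required size, and does not depend on $\psi$. Each $y\in Y$ is absent from $S_\ell(x)$ with probability $e^{-\ell-h_y}$. Therefore
$$\mathbf E\Psi(S_\ell(x))\le\Psi(Y)\prod_{y\in Y}\big(1+e^{-\ell}(1-e^{-h_y})\big)\le\Psi(Y)\exp(e^{-\ell}\Lambda)=e^\eta\Psi(Y).$$

Finally, condition on $\tau$ and take $\psi(u)=\Lambda(u-\tau+\eta)_+$. Then
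$$\mathbf 1\{u<\tau-\eta\}\le e^{-\psi(u)}\le\mathbf 1\{u<\tau\}+\eta\delta.$$
Averaging over $\tau$ completes the proof. ∎

## 3. Approximation of VaR and CVaR maximization problems

The following is our main result. "With high probability" means with probability at least $1-2^{-n}$.

**Theorem 3.1.** *Let $\delta=1-\alpha\le1/e$, let $0<\varepsilon<1$, and put $\alpha'=1-(1+\varepsilon)\delta$. Let $\rho$ be either VaR or CVaR. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, for which the following hold in the independent cascade model for all $1\le k\le n$.*

(a) *A randomized algorithm, running in time polynomial in the input size, $1/\delta$ and $1/\varepsilon$, finds with high probability a set $X$ such that*
$$\rho_{\alpha'}(X)\ge(1-\varepsilon)\max_{|Y|\le k}\rho_\alpha(Y)$$
*and*
$$|X|\le\big(\ln L+C_\varepsilon\ln(2+\ln L)\big)k+C_\varepsilon L.\tag{5}$$

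(b) *For every fixed $\alpha$, the same holds without the last term of (5).*

We combine Proposition 2.3 with an algorithm that competes against thinned sets. That algorithm works for every distribution of utilities.

**Proposition 3.2.** *Let $g:2^V\times\Omega\to[0,1]$ be monotone submodular in its first argument, and let $\tau$ be a real random variable on $\Omega$. Assume that we can sample $\omega\in\Omega$ and evaluate $g$ and $\tau$. Given $K\ge1$, $\ell\ge2$, $0<\eta\le1/4$ and $0<\delta<1$, put*
$$r=\ell+2+2\eta^{-3}\ln\ell.$$
*In time polynomial in $n,K,\ell,1/\eta,1/\delta$, we can generate a random set $X$ with $|X|\le\lceil rK\rceil$ such that every admissible $x^*$ with $|x^*|\le K$ satisfies*
$$(1-3\eta)\,\mathbf P\{g(X)<\tau-\eta\}\le\mathbf P\{g(S_\ell(x^*))<\tau\}+2\eta\delta.\tag{6}$$
*Both probabilities are over the random set and an independent $\omega$.*

*Proof.* Let $\Delta=\{x\ge0:|x|=K\}$ and $T=\lceil rK\rceil$. A *run from* $x\in\Delta$ draws $T$ elements independently from the distribution $x/K$. Its *prefix* $X_i$ is the set formed by the first $i$ draws.

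Fix $\omega$. Call $A\subseteq V$ *deficient* if $g(A)<\tau-\eta$. For any $A\subseteq V$ and $\lambda>0$, define
$$g_y(A)=g(A+y)-g(A),\qquad c_{A,\lambda}(z)=\sum_yz_y\min\{\ell,\lambda g_y(A)\},$$
$$\sigma_{A,\lambda}(z)=e^{-c_{A,\lambda}(z)}-e^{-\eta\lambda}.$$
On $z\ge0$, the function $\sigma_{A,\lambda}$ is convex, nonincreasing and $\ell\sqrt n$-Lipschitz. Steps 1 and 2 compare these functions with the two failure probabilities in (6), keeping $\omega$ fixed.

**Step 1 (the thinned set).** We claim that, for deficient $A$ and all $\lambda>0$,
$$\sigma_{A,\lambda}(x^*)\le\mathbf P\{g(S_\ell(x^*))<\tau\mid\omega\}.\tag{7}$$

Let $U=\sum_{y\in S_\ell(x^*)}g_y(A)$. If $U\le\eta$, monotonicity and submodularity give $g(S_\ell(x^*))\le g(A)+U<\tau$. Also, $\mathbf 1\{U\le\eta\}\ge e^{-\lambda U}-e^{-\eta\lambda}$. By independence,
$$\mathbf Ee^{-\lambda U}=\prod_y\Big(e^{-\ell x_y^*}+(1-e^{-\ell x_y^*})e^{-\lambda g_y(A)}\Big)
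\ge\prod_ye^{-\min\{\ell x^*_y,\;\lambda g_y(A)\}}\ge e^{-c_{A,\lambda}(x^*)}.$$
The last inequality uses admissibility. This proves (7).

**Step 2 (a run).** Fix $x\in\Delta$. Let $p=p(x,\omega)$ be the probability that $X_T$ is deficient, and suppose that $p>0$. Put $\lambda=\lceil\eta^{-1}\ln(1/(\eta p))\rceil$. We claim that, with probability at least $\eta p$, a run from $x$ has a deficient prefix $A$ with
$$\sigma_{A,\lambda}(x)\ge(1-2\eta)p.\tag{8}$$

Define $\kappa$ by $e^{-\kappa}=(1-\eta)p$. Then $\kappa\ge\eta$ and $\kappa\ge\ln(1/p)$, so
$$\lambda\le1+\frac{\kappa+\ln(1/\eta)}\eta\le\kappa\Big(\frac2\eta+\frac{\ln(1/\eta)}{\eta^2}\Big)\le\frac\kappa{\eta^3}.$$
Call $A$ *heavy* if $c_{A,\lambda}(x)\ge\kappa$, and let $\beta=\lambda(\ln\ell)/\ell$. By concavity, $1-\ell^{-u}\ge(1-1/\ell)\min\{u,1\}$ for $u\ge0$. Apply this with $u=\lambda g_y(A)/\ell$. For heavy $A$, we obtain
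$$\sum_y\frac{x_y}K\,e^{-\beta g_y(A)}\le1-\frac{(1-1/\ell)\,c_{A,\lambda}(x)}{K\ell}\le\exp\Big(-\frac{(1-1/\ell)\kappa}{K\ell}\Big).$$

Let $\mathcal H$ be the event that $X_0,\dots,X_{T-1}$ are all heavy. Conditioning on the draws one at a time gives
$$\mathbf E\big[e^{-\beta g(X_T)}\mathbf 1_{\mathcal H}\big]\le\exp\big(-r(1-1/\ell)\kappa/\ell\big).$$
Now $r(1-1/\ell)\ge\ell+\eta^{-3}\ln\ell$ and $\beta\le\kappa\eta^{-3}(\ln\ell)/\ell$. The right side is therefore at most $e^{-\kappa-\beta}$. Since $g\le1$, it follows that $\mathbf P(\mathcal H)\le e^{-\kappa}=(1-\eta)p$.

Hence, with probability at least $\eta p$, the set $X_T$ is deficient and some prefix $A$ is not heavy. That prefix is deficient by monotonicity. It satisfies $\sigma_{A,\lambda}(x)\ge e^{-\kappa}-\eta p=(1-2\eta)p$, which proves (8).

**Step 3 (convex optimization).** Given $x\in\Delta$, construct a random convex function $F$ as follows. Sample $\omega$ and perform $\lceil1/(\eta^3\delta)\rceil$ independent runs from $x$. Let $F$ be the maximum of $0$ and all functions $\sigma_{A,\lambda}$, where $A$ is a deficient prefix of one of these runs and $\lambda$ is an integer with
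$$1\le\lambda\le\lceil\eta^{-1}\ln(1/(\eta^2\delta))\rceil.$$

If $p(x,\omega)\ge\eta\delta$, the integer $\lambda$ of Step 2 lies in this range. The probability that no run supplies a deficient prefix satisfying (8) is then at most $e^{-1/\eta}\le\eta$. For the other $\omega$, we use $F\ge0$. Consequently,
$$\mathbf EF(x)\ge(1-3\eta)\,\mathbf E_\omega p(x,\omega)-\eta\delta.\tag{9}$$
Choose $\bar x\in\Delta$ with $\bar x\ge x^*$. By (7),
$$\mathbf EF(\bar x)\le\mathbf P\{g(S_\ell(x^*))<\tau\}.\tag{10}$$

Start from any $x^1\in\Delta$. In iteration $i$, construct $F_i$ from $x^i$ with fresh randomness. Obtain $x^{i+1}$ by a subgradient step for $F_i$, followed by projection onto $\Delta$.

We use the standard regret bound for this method [9]. For any sequence of $N$ convex $B$-Lipschitz functions on a convex set of diameter at most $D$, step size $D/(B\sqrt N)$ gives
$$\frac1N\sum_{i=1}^N\big(F_i(x^i)-F_i(\bar x)\big)\le\frac{DB}{\sqrt N}.$$
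Take $D=2K$, $B=\ell\sqrt n$ and $N=\lceil(DB/(\eta\delta))^2\rceil$, so that the right side is at most $\eta\delta$.

Output the final set of a fresh run from $x^i$, with $i$ uniform in $\{1,\dots,N\}$. Taking expectations in the regret bound and using (9) and (10) proves (6). ∎

*Proof of Theorem 3.1.* Put $\eta=\varepsilon/30$. For each $t\in\{1,\dots,n\}$, define $g,\Lambda,\ell$ by (3). Let $\tau=1$ in the case of VaR. In the case of CVaR, let $\tau$ be uniform on $[0,1]$ and independent of the cascade.

Apply Proposition 3.2 with $K=k+\Lambda/\ell$ and threshold $\tau-\eta$. We have
$$\Lambda\le L/\eta^2,\qquad2\le\ell\le\ln L+3\ln(1/\eta),\qquad r/\ell\le2+2\eta^{-3}.$$
The output has at most $rk+(r/\ell)\Lambda+1$ elements, so it satisfies (5).

Suppose that some $Y$ with $|Y|\le k$ has $q:=\mathbf P\{g(Y)<\tau\}\le\delta$. Propositions 2.3 and 3.2 give
$$\mathbf P\{g(X)<\tau-2\eta\}\le\frac{e^\eta(q+\eta\delta)+2\eta\delta}{1-3\eta}\le q+10\eta\delta.$$
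This is an average over $X$. By Markov's inequality, the same probability conditional on $X$ is at most $q+11\eta\delta$ with probability at least $\eta/2$.

Repeat the algorithm $O(n/\eta)$ times. Estimate each conditional probability within $\eta\delta/2$ by simulation, and keep the best output $X_t$. By Hoeffding's inequality, polynomially many samples suffice for all estimates in this proof. With high probability,
$$q_t:=\mathbf P\{g(X_t)<\tau-2\eta\mid X_t\}\le q+12\eta\delta.\tag{11}$$
For every $t$, also compute an estimate $\hat q_t$ with $q_t\le\hat q_t\le q_t+\eta\delta$.

**Case 1 (VaR).** Here $q_t$ is the probability that $f(X_t)<(1-2\eta)t$. Return $X_t$ for the largest $t$ with $\hat q_t\le(1+\varepsilon)\delta$. By (11), the integer $t^*=\max_{|Y|\le k}\mathrm{VaR}_\alpha(Y)$ passes this test. The returned set therefore has $\mathrm{VaR}_{\alpha'}\ge(1-2\eta)t^*$.

**Case 2 (CVaR).** Here $tq_t=\mathbf E((1-2\eta)t-f(X_t))_+$, with $X_t$ fixed. By (1),
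$$\mathrm{CVaR}_{\alpha'}(X_t)\ge v_t:=t\Big(1-2\eta-\frac{\hat q_t}{(1+\varepsilon)\delta}\Big).$$
Return the set with the largest $v_t$.

Let $Y$ be optimal and take $t=\mathrm{VaR}_\alpha(Y)$. Then $q=\mathbf E(t-f(Y))_+/t\le\delta$ and $\mathrm{CVaR}_\alpha(Y)=t(1-q/\delta)$. By (11),
$$v_t\ge t\Big(\frac{1-q/\delta}{1+\varepsilon}+\frac\varepsilon{1+\varepsilon}-15\eta\Big)\ge\frac{\mathrm{CVaR}_\alpha(Y)}{1+\varepsilon}.$$
This proves (a).

For (b), if $k\ge L$, enlarge $C_\varepsilon$ to absorb the last term of (5). If $k<L$, obtain (11) by estimating the probability for every set of at most $k$ vertices. This takes polynomial time for fixed $\alpha$. ∎

## 4. Hardness below the threshold

The leading term of (5) cannot be improved. In the instances below, all vertices count equally and any vertex may be a seed.

**Theorem 4.1.** *Fix $0<\delta\le\delta'<1$ and $r>0$ with $\delta'<\delta^{\,1-e^{-r}}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm for directed independent cascades finds, with probability at least $2/3$, a set $X$ with $|X|\le rk$ and*
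$$\mathrm{VaR}_{1-\delta'}(X)\ge n^{-1/50}\max_{|Y|\le k}\mathrm{CVaR}_{1-\delta}(Y).\tag{12}$$
*In particular, this applies*

(a) *to $r=\ln L$ and $\delta'=2\delta$, for every $\delta<1/e$;*

(b) *to every constant $r$, when $\delta'=\delta$.*

Since $\mathrm{CVaR}\le\mathrm{VaR}$, the theorem covers both risk measures. Part (b) shows that the relaxation of $\alpha$ in Theorem 3.1 is necessary. We reduce from the following gap problem.

**Theorem 4.2** (Feige [10], in the form of [11, Proposition 3.2]). *Fix $r>0$ and $0<\xi<1/e$. Given an integer $k$ and a family $\mathcal S$ of subsets of an $M$-element universe, it is NP-hard to distinguish between the following cases.*

- *Some $k$ members of $\mathcal S$ cover the universe.*
- *Every subfamily of at most $rk$ members covers at most $(1-e^{-r}+\xi)M$ elements.*

*Proof of Theorem 4.1.* We realize the second situation of Example 1.1. A single vertex representing success could be seeded directly, so we use long critical branching processes in its place.

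The hypothesis lets us choose constants $\mu>L$ and $0<\xi<1/e$ such that
$$e^{-\mu\gamma}>\delta',\qquad\text{where }\gamma=1-e^{-r}+\xi.$$
Take an instance from Theorem 4.2. By duplicating all elements equally often, assume that $M\ge(k+|\mathcal S|)^5$ and that $M$ is sufficiently large. Put $D=\lceil2M/\mu\rceil$ and $W=D^4$. Construct a graph as follows.

1. Create a vertex for each set and for each element. Join each set to its elements by arcs of probability $1$.
2. Give each element $u$ its own layers $0,1,\dots,D$. Layer $0$ is $\{u\}$, and every other layer has $W$ vertices. Include all arcs from each layer to the next, with probability $1/W$.
3. Let $Q$ be the number of vertices created so far. Give each vertex in a last layer $Q$ private leaves, reached with probability $1$.

Then $Q=\Theta(D^6)$ and $n=\Theta(D^{11})$.

Let $A_i$ be the number of vertices of layer $i$ reached from a given element. Conditional on $A_i=a$, the variable $A_{i+1}$ is binomial with parameters $W$ and $\pi=1-(1-1/W)^a$. Its total variation distance from $\mathrm{Poisson}(a)$ is at most
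$$W\pi^2+(a-W\pi)\le2a^2/W.$$

Let $(B_i)$ be the Galton–Watson process with $B_0=1$ and $\mathrm{Poisson}(1)$ offspring. Since $\mathbf EB_i^2=1+i$, the two processes can be coupled to agree through step $D$, except with probability $O(D^{-2})$. The theorems of Kolmogorov and Yaglom [12, Chapter I.9] state that $\mathbf P\{B_D>0\}\sim2/D$, and that $B_D/D$ conditional on $B_D>0$ converges to an exponential law. It follows that
$$\mathbf P\{A_D>0\}=\frac{\mu+o(1)}M,\qquad\mathbf P\{A_D\ge\sqrt D\}=\frac{\mu+o(1)}M.\tag{13}$$
The processes of different elements are independent.

**Case 1 (a full cover).** Let $Y$ consist of $k$ sets covering the universe. By (13),
$$\mathbf P\{f(Y)<Q\sqrt D\}\le e^{-\mu}+o(1).$$
Since $e^{-\mu}<\delta$, taking $t=Q\sqrt D$ in (1) gives $\mathrm{CVaR}_{1-\delta}(Y)=\Omega(Q\sqrt D)$.

**Case 2 (a poor cover).** Let $|X|\le rk$, and suppose that the set vertices in $X$ cover at most $\gamma M$ elements. At most $\gamma M+rk$ element vertices are active. By (13), none of them reaches its last layer with probability at least $e^{-\mu\gamma}-o(1)$.

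Each seed in layers $1,\dots,D$ reaches at most one last-layer vertex in expectation. By Markov's inequality, these seeds together reach at most $D^{1/4}$ such vertices, except with probability at most $rk/D^{1/4}=o(1)$. Hence, with probability greater than $\delta'$,
$$f(X)\le Q+QD^{1/4}+rk\le3QD^{1/4}.$$
Thus $\mathrm{VaR}_{1-\delta'}(X)\le3QD^{1/4}$.

The ratio between the two bounds is $O(D^{-1/4})=O(n^{-1/44})$. So when a full cover exists, any $X$ with $|X|\le rk$ that satisfies (12) contains sets covering more than $\gamma M$ elements. This property is easy to check, and it is impossible in the second case of Theorem 4.2. The algorithm would therefore imply $\mathrm{NP}=\mathrm{RP}$.

For (a), observe that $\delta^{1-1/L}=e\delta>2\delta$. For (b), observe that $\delta<\delta^{1-e^{-r}}$. ∎

**Remark 4.3.** For general stochastic submodular utilities, apply the construction of [1] to Theorem 4.2. That is, draw a uniform element and assign utility $1$ if it is covered and $0$ otherwise. A full cover has CVaR equal to $1$. If $r<\ln(1/\delta')$ and $\xi$ is small, a poor cover has $\mathrm{VaR}_{1-\delta'}=0$. At $\delta'=2\delta$, any multiplicative approximation therefore needs a budget factor of at least $L-\ln2$, unless $\mathrm{NP}=\mathrm{RP}$.

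## 5. Related work

One response to the hardness result of [1] has been to optimize a portfolio of sets. Ohsaka and Yoshida [13] introduced this approach for influence spread. Wilder [14] obtained the factor $1-1/e$, and Soma and Yoshida [15] gave an online version. These guarantees concern a weighted average of utilities, and do not bound the risk of any one set. For single sets, Zhou and Tokekar [16] gave a guarantee with an additive error, and Wu and Küçükyavuz [17] gave an exact integer programming method.

Enlarging the budget goes back, in robust submodular maximization, to Krause et al. [18]. Their truncation idea, applied to $\mathbf E\min\{f(X),t\}$, gives CVaR within an additive error $\varepsilon t$ using about $k\ln(1/(\varepsilon\delta))$ elements, where $t$ is the VaR of an optimal set. For cascades, Theorem 3.1 reduces the dependence of this factor on $\delta$ exponentially.

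The closest problem is that of Zhang et al. [19], who minimize the number of seeds needed to reach a target with a given probability. They keep the target exact, and obtain a logarithmic factor together with an additive error that depends on how concentrated the spread is. Theorem 3.1 relaxes the target and the failure probability by factors $1\mp\varepsilon$. In return, it needs no concentration assumption, and its seed bound is independent of $n$.

Several ingredients have earlier sources. Lemma 2.2 is a variant of the percolation inequalities in [7, 8]. The linear forms $c_{A,\lambda}$ are truncated versions of Wolsey's inequalities for submodular cover [20]. Analyzing independent sampling one draw at a time follows Calinescu et al. [21]. Gupta and Levin [22] used failed roundings to find violated covering inequalities. The new steps here are the thinning bound for lower tails and the convex comparison in Proposition 3.2, which together give the sharp threshold.

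## References

[1] T. Maehara, Risk averse submodular utility maximization, *Operations Research Letters* 43 (2015) 526–529.

[2] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher, An analysis of approximations for maximizing submodular set functions I, *Mathematical Programming* 14 (1978) 265–294.

[3] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: *KDD*, 2003, pp. 137–146.

[4] R. T. Rockafellar, S. Uryasev, Conditional value-at-risk for general loss distributions, *Journal of Banking & Finance* 26 (2002) 1443–1471.

[5] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society* 56 (1960) 13–20.

[6] R. Ahlswede, D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 43 (1978) 183–185.

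[7] J. van den Berg, J. Kahn, A correlation inequality for connection events in percolation, *Annals of Probability* 29 (2001) 123–126.

[8] J. van den Berg, O. Häggström, J. Kahn, Some conditional correlation inequalities for percolation and related processes, *Random Structures & Algorithms* 29 (2006) 417–435.

[9] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: *ICML*, 2003.

[10] U. Feige, A threshold of $\ln n$ for approximating set cover, *Journal of the ACM* 45 (1998) 634–652.

[11] T. Ezra, M. Feldman, M. Schlesinger, On the (in)approximability of combinatorial contracts, arXiv:2311.18425.

[12] K. B. Athreya, P. E. Ney, *Branching Processes*, Springer, 1972.

[13] N. Ohsaka, Y. Yoshida, Portfolio optimization for influence spread, in: *WWW*, 2017.

[14] B. Wilder, Risk-sensitive submodular optimization, in: *AAAI*, 2018.

[15] T. Soma, Y. Yoshida, Online risk-averse submodular maximization, arXiv:2105.09838.

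[16] L. Zhou, P. Tokekar, An approximation algorithm for risk-averse submodular optimization, arXiv:1807.09358.

[17] H.-H. Wu, S. Küçükyavuz, An exact method for constrained maximization of the conditional value-at-risk of a class of stochastic submodular functions, arXiv:1903.08318.

[18] A. Krause, H. B. McMahan, C. Guestrin, A. Gupta, Robust submodular observation selection, *Journal of Machine Learning Research* 9 (2008) 2761–2801.

[19] P. Zhang, W. Chen, X. Sun, Y. Wang, J. Zhang, Minimizing seed set selection with probabilistic coverage guarantee in a social network, in: *KDD*, 2014, pp. 1306–1315.

[20] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* 2 (1982) 385–393.

[21] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a submodular set function subject to a matroid constraint, in: *IPCO*, 2007.

[22] A. Gupta, R. Levin, The online submodular cover problem, in: *SODA*, 2020.
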